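# Joint likelihood inference for residual quantiles with imprecise data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imprecise data; Profile likelihood; Quantile function; Informative coarsening; Convex minorant; Wilks phenomenon

## Abstract

Cattaneo and Wiencierz determined the nonparametric profile likelihood of one quantile of the residuals of a regression function, when the data are sets containing the precise values with probability at least $1-\varepsilon$. We determine the joint profile likelihood of any family of quantiles (under a Borel assumption if the family is infinite). It is a product of rescaled slopes of a convex minorant.

We then calibrate this likelihood for a given regression function with interval-valued residuals. Let $\hat K$ be the largest number of residual intervals with pairwise disjoint closures among the $n$ observed ones, and let $\hat d=\hat K\log n$. For fixed $\varepsilon\in(0,1)$, comparing minus twice the log-likelihood with $\hat d+z\sqrt{3\hat d}$ gives a confidence region for the whole quantile function. Its asymptotic level is at least $\Phi(z)$, uniformly over all distributions and all coarsening mechanisms. For $\varepsilon=0$ the same holds with $\hat d=2\hat K\log n$, for quantile levels spaced at least $1/n$ apart. Both terms of the threshold are optimal when all intervals can be observed and the levels include the multiples of $1/n$.

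## 1. Introduction

In Likelihood-based Imprecise Regression (LIR), proposed by Cattaneo and Wiencierz [5], each observation is a set. The only assumption is that this set misses the precise value with probability at most $\varepsilon$. The main theorem of [5] is a formula for the profile likelihood of the $p$-quantile of the absolute residuals of a regression function, for a single level $p$. Algorithms and statistical properties of the resulting method were studied in [6,19].

A single quantile says little about the residuals, and treating several quantiles separately loses information. With imprecise data, a quantile function can have likelihood 1 at every single level and exponentially small joint likelihood. Two problems thus arise: to calculate the joint likelihood, and to choose a cutoff point for it when there are so many levels that a fixed chi-square limit does not apply.

Special cases of the first problem are known. For precise data and finitely many levels the likelihood is multinomial [16], and profile likelihoods with missing values were studied in [20]. For finite spaces and $\varepsilon=0$, Jaeger [14] expressed the profile likelihood of a distribution through a minimum of Kullback–Leibler divergences over completions of the data. We give an explicit formula for arbitrary imprecise data, every $\varepsilon$, and every set of levels, assuming a standard Borel space if this set is infinite (Theorems 1 and 2). Theorem 1 of [5] is the case of one level. The proof combines inequalities of the type introduced by Artstein [3] with the lexicographically optimal base of Fujishige [11].

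For the second problem, the closest results we know concern order restrictions. Robertson and Wright [17] obtained chi-bar-square limits for the stochastic ordering of multinomial distributions. Groeneboom and Pyke [12] showed that a quadratic statistic of the concave majorant of a uniform empirical distribution function is asymptotically normal, with centering $\log n$ and variance $3\log n$. These results treat one known chain of constraints. With imprecise data, the number and position of the relevant chains depend on an unknown coarsening mechanism, and some observations are incorrect. Uniformly valid confidence regions for regression with interval data were recently obtained in [10], for the parameters of conditional moment models.

Our main statistical result is that one observable number suffices to calibrate the joint likelihood of a given regression function with interval-valued residuals. It is the maximal number $\hat K$ of pairwise disjoint closed residual intervals. For fixed $\varepsilon\in(0,1)$, the role of the degrees of freedom is played by $\hat K\log n$. For $\varepsilon=0$ and levels at least $1/n$ apart, it is played by $2\hat K\log n$. The resulting confidence regions are asymptotically valid uniformly over the whole nonparametric model, with no bound on $\hat K$ and no continuity assumption (Theorem 3). For fine grids of levels and sufficiently rich families of intervals, the threshold is optimal up to the second order for each value of $\hat K$ (Theorem 4).

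Section 2 contains the general likelihood formula. Section 3 applies it to residual quantiles and derives the confidence regions, which are illustrated in Section 4.

## 2. Imprecise data

We work in the model of [5]. Let $\mathcal V$ be a measurable space and $\mathcal V^*$ a family of nonempty subsets of $\mathcal V$. We equip $\mathcal V^*$ with a $\sigma$-algebra that contains the singletons and makes $\{(v,A):v\in A\}$ product measurable. For $\varepsilon\in[0,1]$, let $\mathcal P_\varepsilon$ be the set of all distributions $P$ of a pair $(V,V^*)$ such that
$$P(V\in V^*)\ge 1-\varepsilon .$$
The pairs $(V_1,V_1^*),\dots,(V_n,V_n^*)$ are independent with a common distribution in $\mathcal P_\varepsilon$, and we observe $V_i^*=A_i$. An observation is called correct if $V_i\in V_i^*$.

Let $n_i$ be the multiplicity of $A_i$ in the sample. The empirical distribution maximizes the probability of the data, so the normalized likelihood function is
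$$lik(P)=\prod_{i=1}^n\frac{P(V^*=A_i)}{n_i/n}. \tag{1}$$

### 2.1. Hypotheses on the precise data

Following Dempster [8], we describe a hypothesis on $V$ by a probability space $(\mathcal U,\nu)$ and a multivalued mapping $\Gamma$ from $\mathcal U$ to $\mathcal V$ with measurable graph. We call $P$ compatible with $\Gamma$ if there is a random triple $(U,V,V^*)$ with $U\sim\nu$, $(V,V^*)\sim P$, and $V\in\Gamma(U)$ almost surely. Put
$$J_i=\{u\in\mathcal U:\Gamma(u)\cap A_i\ne\varnothing\}.$$
We assume that $J_i$ is measurable and that there is a measurable selection $v_i(u)\in\Gamma(u)\cap A_i$ on $J_i$. This is clear if $\Gamma$ is constant on the cells of a finite measurable partition. It also holds, after completing $\nu$, if $\mathcal U$ and $\mathcal V$ are standard Borel spaces and the graph is Borel, by the Jankov–von Neumann theorem [15, Theorem 18.1].

For $I\subseteq[n]:=\{1,\dots,n\}$, define $\rho(\varnothing)=0$ and
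$$\rho(I)=\min\Big\{1,\ \varepsilon+\nu\Big(\bigcup_{i\in I}J_i\Big)\Big\}\qquad(I\neq\varnothing). \tag{2}$$
Without the truncation at 1, this function is monotone, and its increment on adding a given index decreases as $I$ grows. Truncation preserves both properties, so $\rho$ is monotone and submodular. Let $\gamma_0,\dots,\gamma_n$ be the greatest convex minorant of the sequence
$$\rho_k=\min_{\#I=k}\rho(I),\qquad k=0,\dots,n. \tag{3}$$
Denote its vertices by $0=k_0<\dots<k_m=n$ and the slopes between them by $0\le t_1<\dots<t_m$.

We call $w\in[0,\infty)^n$ feasible if $w(I):=\sum_{i\in I}w_i\le\rho(I)$ for all $I$. For $g\in(0,\infty)^n$ we write
$$\hat\rho(g)=\int_0^\infty\rho(\{i:g_i>t\})\,dt .$$
The next lemma is a known property of submodular functions [9,11], related to the least favorable pairs of [13]. We prove it in the form needed below.

**Lemma 1.** *There are sets $\varnothing=I_0\subset\dots\subset I_m=[n]$ with $\#I_j=k_j$ such that the vector $w^*$, defined by $w_i^*=t_j$ for $i\in I_j\setminus I_{j-1}$, is feasible and satisfies $w^*(I_j)=\rho(I_j)$ for all $j$. It maximizes $\prod_iw_i$ among the feasible vectors.*

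*If $t_1>0$, then $h_i:=1/(nw_i^*)$ satisfies $\hat\rho(h)=1$, and for all $g\in(0,\infty)^n$,*
$$\sum_i\log h_i\ \ge\ \sum_i\log g_i-n\,(\hat\rho(g)-1). \tag{4}$$

**Proof.** Choose $I_j$ with $\#I_j=k_j$ and $\rho(I_j)=\gamma_{k_j}$. The submodular function $\rho(I)-t_j\#I$ is minimized by $I_{j-1}$ and by $I_j$, and hence by their union. Every minimizer has at most $k_j$ elements, so $I_{j-1}\subset I_j$. The equalities $w^*(I_j)=\rho(I_j)$ follow.

For any $I$, submodularity and the minimizing property of $I_{j-1}$ give
$$\rho(I\cap I_j)-\rho(I\cap I_{j-1})\ge\rho\big(I_{j-1}\cup(I\cap I_j)\big)-\rho(I_{j-1})\ge t_j\,\#\big(I\cap(I_j\setminus I_{j-1})\big).$$
Summing over $j$ shows that $w^*$ is feasible.

If $t_1=0$, then $\rho(I_1)=0$ and every feasible vector has product 0. Otherwise the level sets of $h$ are the sets $I_j$, so $\hat\rho(h)=\sum_ih_iw_i^*=1$. For feasible $w$ and positive $g$,
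$$\sum_i\log(nw_ig_i)\le n\sum_iw_ig_i-n\le n\,(\hat\rho(g)-1).$$
The choice $g=h$ proves the optimality of $w^*$, and the choice $w=w^*$ proves (4). □

### 2.2. Likelihood of a hypothesis

**Theorem 1.** *If some $P\in\mathcal P_\varepsilon$ is compatible with $\Gamma$, then the maximum of $lik(P)$ over all such $P$ exists and equals*
$$\prod_{k=1}^n n\,(\gamma_k-\gamma_{k-1}). \tag{5}$$

**Proof.** By Lemma 1, expression (5) is the maximum of $\prod_inw_i$ over the feasible vectors.

Let $P$ be compatible, and put $w_i=P(V^*=A_i)/n_i$. If $V^*=A_i$ and $V\in V^*$, then $U\in J_i$. Hence
$$w(I)\le P\big(V^*\in\{A_i:i\in I\}\big)\le\rho(I).$$
Thus $w$ is feasible, and $lik(P)=\prod_inw_i$ is at most (5).

Conversely, let $w$ be feasible. Consider the network with an arc of capacity $w_i$ from the source to each index $i$, and an arc of capacity $\nu(E)$ from each cell $E$ of the partition generated by $J_1,\dots,J_n$ to the sink. Add an arc of infinite capacity from $i$ to $E$ whenever $E\subseteq J_i$. The minimal cut has capacity
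$$\min_I\Big\{w([n]\setminus I)+\nu\Big(\bigcup_{i\in I}J_i\Big)\Big\}\ge w([n])-\varepsilon .$$
Spreading a maximal flow evenly over each cell, we obtain measurable functions $\varphi_i\ge0$ vanishing outside $J_i$, such that
$$\sum_i\varphi_i\le1,\qquad \delta_i:=w_i-\int\varphi_i\,d\nu\ge0,\qquad \delta:=\sum_i\delta_i\le\varepsilon .$$

Let $P^0$ be the distribution of a triple $(U,V,V^*)$ witnessing the compatibility of some element of $\mathcal P_\varepsilon$. Let $\sigma$ be the measure with density $1-\sum_i\varphi_i(u)$ with respect to $P^0$. Its total mass is at least $\delta$, because $w([n])\le1$, and it gives mass at most $\varepsilon$ to the event $V\notin V^*$. Split $\sigma=\sigma'+\sigma''$, where $\sigma'$ has mass $\delta$ and is taken from this event as far as possible. Then $\sigma''(V\notin V^*)\le\varepsilon-\delta$.

Now add up the following measures:

- the measure $\sigma''$;
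- for each $i$, the image of $(\delta_i/\delta)\,\sigma'$ under $(u,v,A)\mapsto(u,v,A_i)$, omitted if $\delta=0$;
- for each $i$, the image of $\varphi_i\,\nu$ under $u\mapsto(u,v_i(u),A_i)$.

The sum is a probability measure with first marginal $\nu$, under which $V\in\Gamma(U)$ almost surely and $V\notin V^*$ has probability at most $\varepsilon$. So it defines a compatible $P\in\mathcal P_\varepsilon$. Moreover, $P(V^*=A)\ge\sum_{i:A_i=A}w_i$ for all $A$. By (1) and the inequality of arithmetic and geometric means, $lik(P)\ge\prod_inw_i$. □

It is not necessary to calculate all the numbers $\rho_k$. Given two known points of the minorant, minimize the submodular function $\rho(I)-t\,\#I$, where $t$ is the slope of the chord between them. This either confirms the chord or produces a new point, so at most $2n-1$ minimizations are needed.

**Example 1.** Let $\mathcal U=\mathcal V$ be a standard Borel space and $\Gamma(u)=\{u\}$, so that $J_i=A_i$. Compatibility then means $V\sim\nu$. Hence (5) is the profile likelihood of the entire distribution of the precise data, at every $\nu$ allowed by the model.

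## 3. Regression

Now let $\mathcal V=\mathcal X\times\mathbb R$ and $V=(X,Y)$, and fix a measurable function $f:\mathcal X\to\mathbb R$. We write $R=|Y-f(X)|$ for the absolute residual, and $R_i$ for that of $V_i$. The $i$th imprecise residual is
$$\mathcal R_i=\{|y-f(x)|:(x,y)\in A_i\},$$
with infimum $\underline r_i$ and supremum $\overline r_i\le\infty$.

Let $S\subseteq(0,1)$ be a nonempty set of levels. Whenever $S$ is infinite, we assume that $\mathcal X$ is a standard Borel space. Let $Q_{f,S}(P)$ be the set of all functions $q:S\to[0,\infty)$ such that
$$P(R<q(p))\le p\le P(R\le q(p))\qquad\text{for all }p\in S .$$
Such functions are nondecreasing. We call $q$ possible if $q\in Q_{f,S}(P)$ for some $P\in\mathcal P_\varepsilon$. The joint profile likelihood is
$$lik_{f,S}(q)=\sup\{lik(P):P\in\mathcal P_\varepsilon,\ q\in Q_{f,S}(P)\},$$
and it is 0 if $q$ is not possible.

### 3.1. Determination of joint profile likelihood functions

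From now on, $\nu$ is the Lebesgue measure on $(0,1)$. For nondecreasing $q$ and $u\in(0,1)$, put
$$q^-(u)=\sup\{q(p):p\in S,\ p<u\},\qquad q^+(u)=\inf\{q(p):p\in S,\ p>u\},$$
with $\sup\varnothing=0$ and $\inf\varnothing=\infty$. The levels that $q$ allows for the $i$th observation form the set
$$J_i=\big\{u\in(0,1):\mathcal R_i\cap[q^-(u),q^+(u)]\ne\varnothing\big\}. \tag{6}$$

**Theorem 2.** *For every $\varepsilon\in[0,1]$ and every possible $q$,*
$$lik_{f,S}(q)=\prod_{k=1}^n n\,(\gamma_k-\gamma_{k-1}),$$
*where $\gamma$ is the greatest convex minorant determined by (2), (3), and (6).*

**Proof.** Let $\Gamma(u)$ be the set of all $(x,y)$ with $q^-(u)\le|y-f(x)|\le q^+(u)$. It satisfies the measurability assumptions of Subsection 2.1. By Theorem 1, it suffices to show that $q\in Q_{f,S}(P)$ if and only if $P$ is compatible with $\Gamma$.

Suppose that $P$ is compatible, and let $p\in S$. Then $U<p$ implies $R\le q(p)$, and $U>p$ implies $R\ge q(p)$. So $q(p)$ is a $p$-quantile.

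Conversely, let $q\in Q_{f,S}(P)$, and let $F$ be the distribution function of $R$. With an independent uniform variable $\xi$, the distributional transform
$$U=F(R-)+\xi\,\big(F(R)-F(R-)\big) \tag{7}$$
is uniform on $(0,1)$ [18]. If $R<q(p)$, then $U\le F(R)\le p$. If $R>q(p)$, then $U\ge F(R-)\ge p$. Hence $q^-(U)\le R\le q^+(U)$. □

**Example 2.** Let $S=\{p\}$, and write $q$ for $q(p)$. Let $\underline k$ be the number of sets $\mathcal R_i$ contained in $[0,q)$, and $\overline k$ the number of those meeting $[0,q]$. Up to null sets, $J_i$ is $(0,p)$ for $\underline k$ indices, $(p,1)$ for $n-\overline k$ indices, and $(0,1)$ for the others. So $\gamma$ is the convex minorant of the four points
$$(0,0),\qquad(\underline k,\ p+\varepsilon),\qquad(n-\overline k,\ 1-p+\varepsilon),\qquad(n,1).$$
At most one of the middle points lies below the line joining the outer ones. If $\underline k>(p+\varepsilon)n$, the likelihood is
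$$\left(\frac{(p+\varepsilon)n}{\underline k}\right)^{\underline k}\left(\frac{(1-p-\varepsilon)n}{n-\underline k}\right)^{n-\underline k},$$
where a factor with exponent 0 is read as 1. If $\overline k<(p-\varepsilon)n$, it is the same expression with $\overline k$ and $p-\varepsilon$ in place of $\underline k$ and $p+\varepsilon$. Otherwise it is 1. This is Theorem 1 of [5].

### 3.2. Chains of nested observations

We shall bound the joint likelihood by splitting the data into chains of nested intervals. This subsection treats one chain. The representation by exponential variables and the Poisson approximation follow the approach of [12].

For $d\ge0$, let $\Lambda(d)$ denote a sum of independent $\chi^2_1$ variables whose number is Poisson distributed with mean $d$. These distributions form a convolution semigroup with mean $d$ and variance $3d$. In particular, $(\Lambda(d)-d)/\sqrt{3d}$ is asymptotically standard normal as $d\to\infty$. Throughout, we enlarge the probability space when a coupling requires it.

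Let $\psi(s)=s-1-\log s$. Maximizing over $y$, and then using $\log s\le s-1$, we obtain
$$b\log y-t(y-1)\le b\,\psi(t/b)\le\frac{(b-t)^2}{t}\qquad(b,t,y>0). \tag{8}$$
The inequality between the outer terms also holds for $b=0$.

Let $e_1,e_2,\dots$ be independent standard exponential variables, with partial sums $G_k$ and $G_0=0$. For $N\ge0$, let $s_1\le\dots\le s_N$ be the increments of the greatest convex minorant of $G_0,\dots,G_N$. Define
$$Z_N^{(1)}=\sum_{k=1}^N\psi(\max\{s_k,1\}),\qquad Z_N^{(2)}=\sum_{k=1}^N\psi(s_k),\qquad H_N=\sum_{k=1}^N\frac1k .$$

**Lemma 2.** *There is an absolute constant $C$ such that for all $N\ge0$ and $\kappa\in\{1,2\}$, some coupling satisfies*
$$E\,\big|2Z_N^{(\kappa)}-\Lambda(\kappa H_N/2)\big|\le C .$$

**Proof.** We use two known facts. First, the numbers $M_\ell$ of faces of length $\ell$ of the minorant are distributed as the cycle counts of a uniform permutation of $N$ objects. Given these numbers, the unordered faces have independent increments, distributed as $G_\ell$ for a face of length $\ell$ [1, Section 2]. Second, $EM_\ell=1/\ell$ for $\ell\le N$, and the Feller coupling provides independent Poisson variables $M'_\ell$ with the same means such that $E\sum_{\ell\le N}|M_\ell-M'_\ell|\le2$ [2].

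Put $y=(G_\ell-\ell)/\sqrt\ell$. The identity $\psi(s)-(s-1)^2/2=-\int_1^s(t-1)^2t^{-1}\,dt$ gives
$$\big|2\ell\,\psi(G_\ell/\ell)-y^2\big|\le\ell^{-1/2}\,|y|^3\max\{1,\ell/G_\ell\}.$$
For $\ell\ge3$, both $Ey^6$ and $E(\ell/G_\ell)^2$ are bounded, so the left side has expectation $O(\ell^{-1/2})$. For $\ell=1,2$ its expectation is finite.

By Skorokhod embedding, we may write $G_\ell-\ell=\mathbb B(\tau)$ for a Brownian motion $\mathbb B$ and a stopping time $\tau$ with mean $\ell$ and variance $O(\ell)$. The standard normal variable $\zeta=\mathbb B(\ell)/\sqrt\ell$ satisfies $E(y-\zeta)^2=E|\tau-\ell|/\ell=O(\ell^{-1/2})$. Therefore,
$$E\big|2\ell\,\psi(G_\ell/\ell)-\zeta^2\big|+E\big|2\ell\,\psi(\max\{G_\ell/\ell,1\})-(\zeta^+)^2\big|=O(\ell^{-1/4}).$$

For each $\ell$, take a sequence of independent copies of $(G_\ell,\zeta)$, independently of the counts. Represent $2Z_N^{(\kappa)}$ by the first $M_\ell$ copies of $G_\ell$, for $\ell\le N$. Compare it with the sum, over the first $M'_\ell$ copies, of $\zeta^2$ if $\kappa=2$ and of $(\zeta^+)^2$ if $\kappa=1$. This sum is distributed as $\Lambda(\kappa H_N/2)$, by Poisson thinning when $\kappa=1$. The expected absolute difference is at most $2+\sum_\ell O(\ell^{-5/4})$. □

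Now let $N$ be binomial with mean $\mu>0$ and independent of the $e_k$. Given $N$, the variables $W_{(k)}=G_k/G_{N+1}$, $1\le k\le N$, are distributed as uniform order statistics, and we put $W_{(0)}=0$. For $g_1\ge\dots\ge g_N>0$, define
$$B(g)=\mu+\sum_{k=1}^N\Big(\log g_k-\mu\,g_k\,(W_{(k)}-W_{(k-1)})\Big).$$
With $a=\mu/G_{N+1}$ and $\Delta=\mu-G_N-N\log a$, this becomes
$$B(g)=\Delta+\sum_{k=1}^N\big(\log(ag_k)-(ag_k-1)\,e_k\big). \tag{9}$$
If $N=0$, then $\Delta=\mu$, and otherwise
$$\Delta=e_{N+1}+N\psi(\mu/N)-N\psi(G_{N+1}/N). \tag{10}$$

**Lemma 3.** *There are nonnegative random variables $\Theta$ and $D$, with $E\Theta\le5$ and $ED^2\le4\mu$, such that for all $g$ as above and all $\bar g\ge\max\{1,g_1,\dots,g_N\}$,*
$$B(g)\le Z_N^{(2)}+\Theta\qquad\text{and}\qquad B(g)\le Z_N^{(1)}+\Theta+D\log\bar g .$$

**Proof.** The walk lies above its minorant and meets it at the vertices, including $N$. By summation by parts, replacing $e_k$ by $s_k$ in (9) thus gives an upper bound, with equality if $g$ is constant on each face.

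For all $y>0$, we have
$$\log y-(y-1)s\le\psi(s)\qquad\text{and}\qquad\log y-(y-1)s\le(1-s)\log y .$$
For the first claim, apply the first inequality to all terms. For the second claim, apply instead the second inequality to the terms with $s_k<1$. Both claims follow, with
$$D=\sum_k(1-s_k)^+=\max_{0\le k\le N}(k-G_k),\qquad\Theta=\Delta^++D\log^+a .$$

Doob's inequality gives $E(D^2\mid N)\le4N$. By (8) and (10), $E\Delta^+\le1+E(N-\mu)^2/\mu\le2$. Finally, $\log^2a\le a-2+1/a$, so for $N\ge1$,
$$N\,E(\log^2a\mid N)\le N\Big(\frac\mu N-2+\frac{N+1}\mu\Big)=\frac{(N-\mu)^2+N}{\mu}.$$
The right side has expectation at most 2. Since $D=0$ when $N=0$, the Cauchy–Schwarz inequality yields $E(D\log^+a)\le\sqrt{4\cdot2}<3$. □

### 3.3. Determination of joint confidence regions

Fix $\varepsilon\in[0,1)$, and let
$$\kappa=\begin{cases}1&\text{if }\varepsilon>0,\\ 2&\text{if }\varepsilon=0.\end{cases}$$
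The set $S$ may depend on $n$. We use two conditions.

**(I)** For every $A\in\mathcal V^*$, the set $\{|y-f(x)|:(x,y)\in A\}$ is an interval. Its endpoints, and whether they belong to it, depend measurably on $A$.

**(S)** If $\varepsilon=0$, then distinct points of $S\cup\{0,1\}$ are at distance at least $1/n$.

The imprecise residuals are intervals, for instance, when $f$ is continuous and the imprecise data are connected. For $\varepsilon>0$, condition (S) is no restriction, and $S=(0,1)$ is allowed.

For a finite set $\Pi\subset[0,\infty]$, let $\eta(\Pi)$ be the probability that $[\underline r_i,\overline r_i]$ contains no point of $\Pi$. The next lemma is the central estimate.

**Lemma 4.** *Assume (I) and (S). Let the data have distribution $P\in\mathcal P_\varepsilon$, and let $q\in Q_{f,S}(P)$. Let $\Pi$ be a nonrandom set of at most $K$ points, where $1\le K\le n$. Then there is a coupling such that*
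$$-2\log lik_{f,S}(q)\le\Lambda\big(\kappa K\log(n/K)\big)+\Xi,\qquad\Xi\ge0,\qquad E\,\Xi\le C_\varepsilon\,\big(K+n\,\eta(\Pi)\big),$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

**Proof.** *Preliminaries.* By (I), a level $u$ belongs to $J_i$ if and only if $\mathcal R_i$ has a point at most $q^+(u)$ and a point at least $q^-(u)$. Hence $J_i$ is an interval.

If $\varepsilon>0$, then $\rho_k\ge\varepsilon k/n$, so $t_1\ge\varepsilon/n$. If $\varepsilon=0$, then $[q^-(u),q^+(u)]$ is constant on each gap of $S\cup\{0,1\}$, and these intervals cover $[0,\infty)$. So $J_i$ contains a gap, and $\nu(J_i)\ge1/n$. In both cases $t_1>0$, and by Lemma 1 and Theorem 2,
$$-\log lik_{f,S}(q)=\sum_i\log h_i .$$
Put $\bar h=\max_ih_i$. Since $w^*([n])\le1$, we have $\bar h\ge1$. If $\varepsilon>0$, we also have $\bar h\le1/\varepsilon$.

*Labels.* Define $U_i$ by (7), and give independent labels to the observations as follows. Every incorrect observation gets the label 0. By independent randomization, some correct observations get it too, so that this label has probability exactly $\varepsilon$. Any other observation gets the label $*$ if $[\underline r_i,\overline r_i]$ misses $\Pi$. Otherwise it gets the label $(c,\operatorname{sign}(R_i-c))$, where $c$ is the smallest point of $\Pi\cap[\underline r_i,\overline r_i]$.

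Let $\pi_\alpha$ and $N_\alpha$ be the probability and the number of occurrences of the label $\alpha$. We discard labels of probability 0. Below, $\alpha$ ranges over the labels other than 0 and $*$, and we call the labels $(c,\pm)$ chains. There are at most $2K$ chains.

For an observation with label $\alpha=(c,\pm)$, let $W_i=F_\alpha(\pm U_i)$, where $F_\alpha$ is the conditional distribution function of $\pm U$ given that label. This function is continuous, so given the labels these $W_i$ are independent and uniform. For the labels $(c,0)$, put $W_i=1$.

*Reduction to chains.* We claim that for all nonempty $I$,
$$\rho(I)\ge\varepsilon+\sum_\alpha\pi_\alpha\max\{W_i:i\in I\text{ has label }\alpha\}, \tag{11}$$
where $\max\varnothing=0$. To see this, fix the sample and draw a new independent observation, with residual $R'$ and transform $U'$. Suppose that $i$ has label $\alpha=(c,+)$. With probability $\pi_\alpha W_i$, the new observation has the same label and $U'<U_i$. In that case (7) gives $c<R'\le R_i$. The interval $\mathcal R_i$ contains $R_i$ and has $c$ in its closure, so it contains $R'$. Therefore $U'\in J_i$.

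The labels $(c,-)$ are symmetric, and for the labels $(c,0)$ we simply have $R'=R_i$. The events corresponding to different labels are disjoint and $U'$ is uniform, so the sum in (11) is at most $\nu(\bigcup_{i\in I}J_i)$. It is also at most $1-\varepsilon$, which proves the claim.

For $u\in(0,1]$, let $g_\alpha(u)=\max\{h_i:i\text{ has label }\alpha,\ W_i\ge u\}$. Integrating (11) over the level sets of $h$ gives
$$1=\hat\rho(h)\ge\varepsilon\bar h+\sum_\alpha\pi_\alpha\int_0^1g_\alpha .$$
Since $h_i\le g_\alpha(W_i)$ for observations with label $\alpha$, and $\varepsilon+\pi_*+\sum_\alpha\pi_\alpha=1$, it follows that
$$\sum_i\log h_i\le\Big[N_0\log\bar h-n\varepsilon(\bar h-1)\Big]+\Big[n\pi_*+\sum_{i\text{ has label }*}\log h_i\Big]+\sum_\alpha B_\alpha, \tag{12}$$
where
$$B_\alpha=n\pi_\alpha+\sum_{i\text{ has label }\alpha}\log g_\alpha(W_i)-n\pi_\alpha\int_0^1g_\alpha .$$

*The chains and the label 0.* For $\alpha=(c,0)$, the function $g_\alpha$ is constant. By (8), $B_\alpha\le(N_\alpha-n\pi_\alpha)^2/(n\pi_\alpha)$, and this bound has expectation at most 1.

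For a chain, $B_\alpha$ has the form $B(g)$ with $\mu=n\pi_\alpha$. We represent the chains by independent exponential sequences and apply Lemma 3. If $\varepsilon=0$, the first bracket in (12) vanishes, and we use the first bound of that lemma. If $\varepsilon>0$, we use the second bound with $\bar g=\bar h$, and we move the terms $D_\alpha\log\bar h$ into the first bracket. By (8), this bracket is then at most
$$\frac{\big(N_0-n\varepsilon+\sum_{\text{chains}}D_\alpha\big)^2}{n\varepsilon},$$
whose expectation is at most $5(2K+1)/\varepsilon$ by the Cauchy–Schwarz inequality.

In both cases, the first and last terms of (12) together are bounded by $\sum_{\text{chains}}Z^{(\kappa)}_{N_\alpha}$ plus a nonnegative variable whose expectation is $O(K)$, with a constant depending only on $\varepsilon$.

*The label $*$.* Note that $\pi_*\le\eta(\Pi)$. If $\varepsilon>0$, the second bracket in (12) is at most $n\pi_*+N_*\log(1/\varepsilon)$, which has expectation $n\pi_*(1+\log(1/\varepsilon))$.

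Let $\varepsilon=0$, so that $U_l\in J_l$ for all $l$ almost surely. For $i\in I_j\setminus I_{j-1}$, let $J$ be the connected component of $\bigcup_{l\in I_j}J_l$ containing $J_i$, and let $I'=\{l\in I_j:J_l\subseteq J\}$. By Lemma 1,
$$\nu(J)=\rho(I_j)-\rho(I_j\setminus I')\le w^*(I')\le w_i^*\,\#I' .$$
Since $\nu(J)\ge1/n$, we obtain
$$h_i\le\frac{\#I'}{n\,\nu(J)}\le1+2L_i,\qquad L_i:=\sup_{t>0}\frac{\#\{l\ne i:|U_l-U_i|\le t\}}{2nt}.$$
Given $U_i$ and the label of $i$, the distances $|U_l-U_i|$ are independent, with a common continuous distribution function bounded by $2t$. A uniform empirical distribution function $\hat F$ satisfies $P(\sup_t\hat F(t)/t>y)=1/y$ for $y\ge1$ [7]. So conditionally $P(L_i>y)\le1/y$, and $\log(1+2L_i)$ has conditional expectation at most $1+\log3$. Thus the second bracket is bounded by a nonnegative variable with expectation at most $(2+\log3)\,n\pi_*$.

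*Summation over the chains.* Apply Lemma 2 to each chain, conditionally on the labels. Up to an error with expected absolute value at most $2KC$, we can replace $2\sum Z^{(\kappa)}_{N_\alpha}$ by a variable whose conditional distribution is that of $\Lambda(\frac\kappa2\sum H_{N_\alpha})$. The bound $H_N\le1+\log(1+N)$ and concavity give
$$\frac\kappa2\sum_{\text{chains}}H_{N_\alpha}\le\kappa K\Big(1+\log\Big(1+\frac n{2K}\Big)\Big)\le\kappa K\log\frac nK+2\kappa K .$$
By the semigroup property, this variable can be bounded by $\Lambda(\kappa K\log(n/K))+\Lambda(2\kappa K)$. We put $\Lambda(2\kappa K)$ and all the previous remainders into $\Xi$. □

A good set $\Pi$ depends on the unknown distribution, but its size can be bounded from the data. Let $\hat K$ be the maximal number of pairwise disjoint intervals among $[\underline r_1,\overline r_1],\dots,[\underline r_n,\overline r_n]$, regarded as subsets of $[0,\infty]$. Put $\eta_k=\inf\{\eta(\Pi):\#\Pi\le k\}$. The following argument adapts the stable compression bound of [4].

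**Lemma 5.** *For all $k\ge1$, we have $P(\hat K\le k)\le2^k\exp(-n\eta_k/2)$.*

**Proof.** Consider the following procedure on a finite family of closed intervals. Select the interval with the smallest right endpoint, breaking ties by index. Record this endpoint, delete all intervals containing it, and repeat. The selected intervals are pairwise disjoint, and every interval of the family contains a recorded point. Removing unselected intervals beforehand does not change the result.

Form a subsample by keeping each observation independently with probability $1/2$. Consider the event that the procedure, applied to the subsample, records at most $k$ points, and that every interval outside the subsample contains one of them.

This event occurs if $\hat K\le k$ and the subsample contains all intervals selected from the full sample. So its probability is at least $2^{-k}P(\hat K\le k)$. On the other hand, given a subsample of size $m$, its probability is at most $(1-\eta_k)^{n-m}$. Averaging over $m$ gives $(1-\eta_k/2)^n\le\exp(-n\eta_k/2)$. □

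For $z\in\mathbb R$, we now define the cutoff point and the likelihood-based confidence region by
$$\hat d=\kappa\hat K\log n,\qquad\hat\beta=\exp\Big(-\tfrac12\big(\hat d+z\sqrt{3\hat d}\,\big)\Big),\qquad\mathcal C_{f,S}=\{q:lik_{f,S}(q)>\hat\beta\}. \tag{13}$$
The cutoff point does not depend on $q$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $\varepsilon\in[0,1)$ and $z\in\mathbb R$ be fixed, and assume (I) and (S). Then*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_\varepsilon}\ \inf_{q\in Q_{f,S}(P)}P(q\in\mathcal C_{f,S})\ \ge\ \Phi(z). \tag{14}$$

**Proof.** Let $P$ and $q\in Q_{f,S}(P)$ depend on $n$ in an arbitrary way, and put $b=(\log n)^{1/4}$. Let $K$ be the smallest $k\ge1$ with $n\eta_k<2(k+b)$. This number is nonrandom and at most $n$. If $K\ge2$, Lemma 5 gives
$$P(\hat K<K)\le2^{K-1}e^{-(K-1+b)}\le e^{-b}\to0,$$
and if $K=1$, this probability is 0.

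Put $d=\kappa K\log n$. For large $n$, the function $t\mapsto t+z\sqrt{3t}$ is increasing on $[\log n,\infty)$. So it suffices to show that
$$\liminf_{n\to\infty}P\big(-2\log lik_{f,S}(q)<d+z\sqrt{3d}\big)\ge\Phi(z). \tag{15}$$

Choose $\Pi$ with at most $K$ points and $n\,\eta(\Pi)<2(K+b)$, and apply Lemma 4. Let $\Lambda'$ be an independent copy of $\Lambda(\kappa K\log K)$. Adding and subtracting $\Lambda'$, we obtain
$$-2\log lik_{f,S}(q)\le\Lambda(d)+(\Xi-\Lambda')^+,\qquad E\,\Xi\le3C_\varepsilon(K+b).$$
Along the indices $n$ with $K\le b$, we have $\Xi=O_P(b)=o_P(\sqrt d)$. Along the other indices, $K\to\infty$, $\Xi=O_P(K)$, and $\Lambda'/(\kappa K\log K)\to1$ in probability, so that $P(\Xi>\Lambda')\to0$.

Hence $(\Xi-\Lambda')^+=o_P(\sqrt d)$. Since $d\ge\log n\to\infty$, the asymptotic normality of $\Lambda(d)$ proves (15). □

**Example 3.** Neither condition can simply be omitted. Let $S=(0,1)$, let $R$ be uniform on $(0,1)$, and let $q(p)=p$. If $\varepsilon=0$, a single precise observation gives $\rho_1=0$. The true $q$ then has likelihood 0, and no positive cutoff point covers it. If $0<\varepsilon<1$ and $\mathcal R_i=\{0,R_i\}$, which violates (I), then $\hat K=1$, but $\rho_k=\varepsilon$ for all $k\ge1$. The true $q$ has likelihood $\varepsilon^n$, which is eventually below $\hat\beta$.

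### 3.4. Optimality of the cutoff point

We say that $\mathcal V^*$ contains all segments if, for some $x_0\in\mathcal X$, it contains the sets
$$\{x_0\}\times[f(x_0)+r,\ f(x_0)+r'],\qquad0\le r\le r'\le1,$$
and these depend measurably on $(r,r')$. The family of all closed rectangles, degenerate ones included, is an example.

**Theorem 4.** *In the situation of Theorem 3, assume also that $\mathcal V^*$ contains all segments and that $S\supseteq\{1/n,\dots,(n-1)/n\}$. Then for each integer $K\ge1$ there is a $P_K\in\mathcal P_\varepsilon$, not depending on $n$, with residual quantile function $q(p)=p$, under which $P_K(\hat K=K)\to1$ and*
$$\frac{-2\log lik_{f,S}(q)-\kappa K\log n}{\sqrt{3\kappa K\log n}}$$
*converges in distribution to the standard normal. In particular, the infimum in (14) converges to $\Phi(z)$.*

**Proof.** Let $V=(x_0,f(x_0)+R)$ with $R$ uniform on $(0,1)$. Divide $(0,1-\varepsilon)$ into $K$ blocks of length $2\pi$, where $\pi=(1-\varepsilon)/(2K)$, with centers $c_1,\dots,c_K$. If $R$ lies in the $j$th block, let $V^*$ be the segment whose residual interval has endpoints $R$ and $c_j$. If $R>1-\varepsilon$, let $V^*$ be the degenerate segment with residual $c_1$. This defines $P_K\in\mathcal P_\varepsilon$.

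Every residual interval contains a center, and $\hat K=K$ as soon as each block contains some $R_i$. Lemma 4 with $\Pi=\{c_1,\dots,c_K\}$ gives
$$-2\log lik_{f,S}(q)\le\Lambda\big(\kappa K\log(n/K)\big)+O_P(1).$$
It remains to prove a matching lower bound.

The $2K$ half-blocks are the chains, each with probability $\pi$, and $W_i=|R_i-c_j|/\pi$ in the $j$th block. By the assumption on $S$, the set $J_i$ lies within distance $1/n$ of $\mathcal R_i$. Any union of residual intervals has at most $K$ components. Hence
$$\rho(I)\le\varepsilon+\frac{2K}n+\pi\sum_\alpha\max\{W_i:i\in I\text{ is in chain }\alpha\}. \tag{16}$$

Represent each chain $\alpha$ as in Subsection 3.2, with $\mu=n\pi$ and quantities $a_\alpha$, $\Delta_\alpha$, $s_{\alpha,k}$. We use (4) with the following vector $g$, where $g_{\alpha,k}$ is the entry of the observation with the $k$th smallest $W_i$ in chain $\alpha$.

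- If $\varepsilon=0$, put $g_{\alpha,k}=1/(a_\alpha s_{\alpha,k})$, and let $\bar g$ be the largest entry.
- If $\varepsilon>0$, put $g_{\alpha,k}=1/(a_\alpha\max\{s_{\alpha,k},1\})$ and $\bar g=\max_\alpha1/a_\alpha$, and give the entry $\bar g$ to the $N_0$ incorrect observations.

In each chain the entries are nonincreasing and constant on the faces. So we may replace $e_k$ by $s_k$ in (9), which gives $B(g_\alpha)=\Delta_\alpha+Z^{(\kappa)}_{N_\alpha}$. Now (4) and (16) imply
$$-\log lik_{f,S}(q)\ge N_0\log\bar g-n\varepsilon(\bar g-1)-2K\bar g+\sum_\alpha\big(\Delta_\alpha+Z^{(\kappa)}_{N_\alpha}\big). \tag{17}$$

In each chain, both $N$ and $G_{N+1}$ equal $n\pi+O_P(\sqrt n)$. Thus $a_\alpha=1+O_P(n^{-1/2})$, and $\Delta_\alpha=O_P(1)$ by (10).

If $\varepsilon=0$, the first two terms in (17) vanish. Moreover $\bar g=O_P(1)$, because the smallest slope of a chain is at least $\inf_{k\ge1}G_k/k$, which is almost surely positive. If $\varepsilon>0$, then $\bar g=1+O_P(n^{-1/2})$, and the first two terms equal
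$$(N_0-n\varepsilon)\log\bar g-n\varepsilon\,\psi(\bar g)=O_P(1).$$

By Lemma 2, applied conditionally on the labels, we conclude that
$$-2\log lik_{f,S}(q)\ge\Lambda\Big(\frac\kappa2\sum_\alpha H_{N_\alpha}\Big)-O_P(1),\qquad\frac\kappa2\sum_\alpha H_{N_\alpha}=\kappa K\log n+O_P(1).$$
After standardization, the upper and the lower bound both converge to the standard normal distribution. This proves the stated limit. It follows that $P_K(q\in\mathcal C_{f,S})\to\Phi(z)$, and Theorem 3 gives the last assertion. □

Under the assumptions of Theorem 4, any fixed cutoff point has coverage probability tending to 0 under $P_K$. More generally, suppose that a cutoff point $\beta(n,\hat K)$ has asymptotic level $\Phi(z)$ for every $P\in\mathcal P_\varepsilon$. Then for each fixed $K$, with $d=\kappa K\log n$, it must satisfy
$$-2\log\beta(n,K)\ge d+(z-o(1))\sqrt{3d}.$$

## 4. Example of application

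An artificial data set shows what is gained by the joint likelihood. Let $\varepsilon=0.05$ and $S=(0,1)$. Suppose that half of the imprecise residuals equal $[0.4,0.6]$, and that the other responses are missing, so that their imprecise residuals equal $[0,\infty)$. We ask whether the precise residuals can be uniform on $(0,1)$, that is, whether $q(p)=p$.

By Example 2, the value $q(p)$ has profile likelihood 1 for every $p$. Indeed, $q$ lies between the empirical quantile functions of the $\underline r_i$ and of the $\overline r_i$. So no confidence band containing these two functions can exclude it, whatever the sample size.

In Theorem 2, we have $\rho_k=0.25$ for $1\le k\le n/2$ and $\rho_k=1$ for larger $k$. The minorant has slopes $1/(2n)$ and $3/(2n)$, and therefore
$$lik_{f,S}(q)=(3/4)^{n/2}.$$
Since $\hat K=1$, the cutoff point is $n^{-1/2+o(1)}$, and $q$ is excluded for all large $n$. For $n=100$ and $\Phi(z)=0.95$, minus twice the log-likelihood is about 28.8, while the asymptotic threshold from (13) is about 10.7.

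## 5. Conclusion

The likelihood formula of [5] extends from one residual quantile to arbitrary families of quantiles, under a Borel assumption for infinite families. For interval-valued residuals, the joint likelihood can be calibrated uniformly over the nonparametric model by counting disjoint observed intervals. This covers the whole quantile function when $0<\varepsilon<1$, and levels spaced at least $1/n$ apart when $\varepsilon=0$. The calibration is informative when $\hat K\log n$ is small compared with $n$, and it is optimal under the assumptions of Theorem 4.

Theorem 3 is asymptotic and concerns one regression function and a fixed $\varepsilon$. Its normal approximation depends on $\log n$, so it may be rough for moderate sample sizes. Explicit finite-sample cutoff points, optimal cutoff points for coarser grids of levels, and simultaneous validity over infinite families of regression functions remain open.
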